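\documentclass[peerreview,12pt,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{defn}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\LARGE Optimal Pricing of Location-Aware Medium Access Games in Infinite Aloha Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hanawal, Altman and Baccelli showed that in a Poisson Aloha network whose nodes ignore the geometry, a price on transmissions makes the best common Medium Access Probability (MAP) a symmetric Nash equilibrium. For the delay utility, worse equilibria can coexist with it. We extend this result to nodes that know the geometry and choose individual MAPs, and we drop the Poisson assumption. The network is any static planar configuration of equal-length links with Rayleigh fading, path loss exponent $\beta>2$ and finite mean interference. Each node has an $\alpha$-fair utility and pays for the loss it inflicts on the others. For $\alpha>1$, which includes local delay, the game has at most one Nash equilibrium. It has one exactly when some choice of MAPs has finite spatially weighted cost, and this equilibrium minimizes the large-scale average cost over all choices of MAPs. In particular, in every stationary network whose node counts have finite second moments, the equilibrium of the delay game is the unique stationary Aloha policy of least mean local delay. For $0\le\alpha<1$ an optimal equilibrium exists, and for goodput the price of anarchy is bounded independently of the node locations. Node-dependent prices are needed: in a Poisson network of location-aware nodes, every equilibrium of the delay game with bounded fixed prices has infinite mean local delay.
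\end{abstract}

\begin{IEEEkeywords}
Spatial Aloha; Pricing; Nash Equilibrium; Local Delay; Stationary Point Processes; Price of Anarchy
\end{IEEEkeywords}

\section{INTRODUCTION}

This paper asks whether prices can lead the selfish nodes of an infinite wireless network to share the medium optimally. Hanawal, Altman and Baccelli \cite{HAB} gave a positive answer for slotted Aloha. For both goodput and delay, they found a price at which the socially optimal MAP is a symmetric Nash equilibrium.

Their theorems have three restrictions. First, the nodes form a Poisson point process; clustered and repulsive processes are left open. Second, a MAP may not depend on the locations, so the benchmark is the best \emph{common} MAP. Third, the delay game can have a bad equilibrium at the optimal price, and the question of how to reach the good one is left open.

We remove these restrictions under the following assumptions.
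\begin{itemize}
\item The links are static, saturated and of equal length, and they use slotted Aloha.
\item Reception is governed by the signal to interference and noise ratio (SINR), with Rayleigh fading and power-law path loss.
\item The locations are arbitrary, provided that the mean interference at each receiver is finite.
\item The nodes, and the central agent who charges them, know the locations.
\end{itemize}
A node with goodput $g$ has utility $g^{1-\alpha}/(1-\alpha)$. Thus $\alpha=0$ measures goodput and $\alpha=2$ measures local delay. Each node is charged the utility that the others lose through its transmissions.

In a finite network this charge makes the total utility a potential of the game, and for $\alpha>1$ convexity does the rest. In an infinite network the total utility diverges, the delays are in general unbounded, and every node interacts with every other. Convexity is then not enough: with finite-range interference the same game can have a continuum of equilibria (Remark \ref{rem:range}).

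We prove the following.
\begin{enumerate}
\item For $\alpha>1$ the game has at most one equilibrium among \emph{all} profiles, with no symmetry, stationarity or growth condition imposed on them. We give a necessary and sufficient condition for existence. The equilibrium is socially optimal, with an error bound that is uniform over networks. This is the main result (Theorem \ref{thm:main}).
\item For a stationary network and $\alpha>1$, the equilibrium is the unique optimal stationary policy if the number of nodes in a unit square has a finite moment of order $\alpha$. Without this moment every stationary policy has infinite cost (Theorem \ref{thm:stat}).
\item For $\alpha>1$, the equilibrium is also sustained by fixed node-dependent linear prices. Best responses started from silence then converge to it geometrically (Theorem \ref{thm:fixed}).
\item For $0\le\alpha<1$ every network has a socially optimal equilibrium (Theorem \ref{thm:good}). For goodput the price of anarchy is bounded. For delay in a Poisson network, bounded fixed prices give infinite mean delay at every equilibrium (Theorem \ref{thm:poa}).
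\end{enumerate}

\noindent\textbf{Related Work:}
Location-dependent MAPs were studied for cooperative nodes by Baccelli and Singh \cite{BS}. They treat maximal throughput and max-min fairness in finite networks, the former as a potential game. They analyze infinite networks for proportional fairness ($\alpha=1$), and point out the difficulty of doing so for the other $\alpha$-fair utilities. The closest result to ours is that of Baccelli, B{\l}aszczyszyn and Singh \cite{BBS}. For $\alpha=1$ and Poisson networks, they show that the optimal translation invariant policy is unique and, under full information, is the limit of finite-window optima. When $\alpha=1$ the problem separates into one scalar problem per node. For $\alpha\ne1$, the case treated here, it does not. Locally adaptive policies for age of information are designed in \cite{Yang}. B{\l}aszczyszyn and Hirsch \cite{BH} give general conditions under which optimal stationary markings exist and coincide with locally optimal stationary markings.

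Charging for externalities is the classical idea of Pigou. For finite wireless networks it is used in \cite{HBH} for power control and by Cheung and Wong \cite{CW} for random access. The latter also use supermodularity \cite{Topkis} to study fixed linear prices. Convex formulations and distributed algorithms for utility-optimal random access in finite networks appear in \cite{LCC,MHCW}. Efficiency bounds for unpriced capacity games are proved in \cite{AM,DHK}.

For games on infinite locally finite graphs, Babichenko and Tamuz \cite{BT} obtain equilibria of potential games as limits of finite ones, and we use the same compactness idea. Neuman and Tuschmann prove uniqueness under a contraction condition \cite{NT1}, and study potential games on unimodular graphs with invariant action rules \cite{NT2}. Our uniqueness theorem assumes neither contraction nor invariance. Its proof is a weighted energy estimate, modelled on Caccioppoli's inequality for elliptic equations.

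Section \ref{sec:model} gives the model. Sections \ref{sec:team} and \ref{sec:game} define the team problem and the game. Sections \ref{sec:good} and \ref{sec:delay} treat $\alpha<1$ and $\alpha>1$. Section \ref{sec:poa} concerns the price of anarchy, and Section \ref{sec:concl} concludes. Proofs are collected in the appendices.

\section{MODEL AND SETUP}\label{sec:model}

We use the bipolar model of \cite{BBM} with fixed locations. A \emph{network} is a nonempty finite or countable set $V$ of nodes. Node $i$ has a transmitter at $X_i\in\mathbb R^2$ and a receiver at $y_i$, with $|X_i-y_i|=r>0$. We always assume that
\begin{equation}\label{eq:standing}
X_i\ne y_j\ \text{ for all } i,j,\qquad \sum_{i\in V}(1+|X_i|)^{-\beta}<\infty ,
\end{equation}
where $\beta>2$ is the path loss exponent. This says that the mean interference is finite at each receiver. By Campbell's formula, the sum is almost surely finite for every stationary point process of finite intensity.

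In each slot node $i$ transmits with probability $p_i$, independently of everything else. All nodes use the same power. Fading is Rayleigh and independent across slots and transmitter--receiver pairs. A packet is received if its SINR exceeds $T>0$. The success probability and the goodput of node $j$ are then \cite[Lemma 3.1]{BBS}
\[
q_j(p)=\nu\prod_{i}(1-a_{ij}p_i),\qquad g_j(p)=p_jq_j(p).
\]
Here $\nu\in(0,1]$ accounts for noise, $a_{jj}=0$, and
\[
a_{ij}=\frac1{1+|X_i-y_j|^\beta/(Tr^\beta)}\qquad(i\ne j).
\]
The \emph{local delay} $D_j=1/g_j$ is the mean number of slots that node $j$ needs to deliver a packet.

Fix $\alpha\ge0$ with $\alpha\ne1$, and put
\[
u(g)=\frac{g^{1-\alpha}}{1-\alpha},\qquad w_j(p)=g_j(p)^{1-\alpha}.
\]
So $w_j$ is a reward in $[0,1]$ when $\alpha<1$, and a cost in $[1,\infty)$ when $\alpha>1$. A \emph{profile} is any $p\in[0,1]^V$ if $\alpha<1$, and any $p\in(0,1]^V$ if $\alpha>1$.

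Throughout, $K$ and $R_0$ denote large constants that depend only on $\alpha,\beta,T,r,\nu$, and never on the network. The value of $K$ may change from line to line. By the triangle inequality,
\begin{equation}\label{eq:kernel}
K^{-1}(1+|X_i-X_j|)^{-\beta}\le a_{ij}\le K(1+|X_i-X_j|)^{-\beta}\qquad(i\ne j).
\end{equation}
We fix $c=c(\beta,T,r)\in(0,1)$ such that $a_{ij}\ge c$ whenever $i\ne j$ and $|X_i-X_j|\le2$. By (\ref{eq:standing}), bounded sets contain finitely many nodes, each row and column of $(a_{ij})$ is summable, and $\sup_ja_{ij}<1$ for each $i$. In particular $q_j(p)>0$.

A \emph{cell} is a square $z+[0,1)^2$ with $z\in\mathbb Z^2$, and $N_z$ is the number of transmitters in it. A profile has \emph{load at most $L$} if the MAPs in each cell sum to at most $L$.

\section{RATE CONTROL: THE TEAM CASE}\label{sec:team}

The sum $\sum_jw_j$ may diverge, so we compare profiles over large windows. For $R\ge1$ let
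\[
\eta_j=(R+|X_j|)^{-\beta},\qquad Z_R(p)=\sum_j\eta_jw_j(p).
\]
After division by $\sum_j\eta_j$, this is the spatial average of $w_j$ at scale $R$. Whether $Z_R(p)$ is finite does not depend on $R$. If it is finite, then $Z_R(p)$ decreases to $0$ as $R\to\infty$. Define the inefficiency of $p$ at scale $R$ by
\[
I_R(p)=\frac{\sup_{p'}Z_R(p')}{Z_R(p)}\quad(\alpha<1),\qquad
I_R(p)=\frac{Z_R(p)}{\inf_{p'}Z_R(p')}\quad(\alpha>1),
\]
where $p'$ ranges over all profiles. The second ratio is used only when its denominator is finite.

\begin{defn}
A profile $p$ is \emph{socially optimal} if $I_R(p)\to1$ as $R\to\infty$.
\end{defn}

In a finite network this means that $p$ maximizes $\sum_ju(g_j)$. For a stationary network and policy, $\E Z_R$ is proportional to the mean of $w$ at the typical node. As in the pricing theorems of \cite{HAB}, payments are transfers and do not count in the social performance.

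The first lemma shows that the weights vary slowly compared with the interference. For $\eps\in(0,1]$, call a pair $(i,j)$ \emph{$\eps$-close} if $|\eta_i-\eta_j|\le\eps\min(\eta_i,\eta_j)$, and \emph{$\eps$-remote} otherwise. Put $\gamma=(\beta-2)/(\beta+1)\in(0,1)$.

\begin{lemma}\label{lem:weights}
Let $R\ge1$.
\begin{itemize}
\item[(a)] An $\eps$-remote pair satisfies $a_{ij}\le K\eps^{-\beta}\min(\eta_i,\eta_j)$. Hence it satisfies $|\eta_i-\eta_j|a_{ij}\le K\eps^{-\beta}\eta_i\eta_j$, and also $a_{ij}\le1/2$ once $\eps R\ge K$.
\item[(b)] If $p$ has load at most $L$, then for every $j$,
\[
\sum_ia_{ij}p_i\le KL,\qquad \sum_i\eta_ip_i\le KLR^{2-\beta},\qquad
\sum_i|\eta_i-\eta_j|a_{ij}p_i\le KLR^{-\gamma}\eta_j .
\]
\end{itemize}
\end{lemma}

For $\alpha>1$, the size of the team optimum is determined by
\[
M(R)=\sum_{z\in\mathbb Z^2}N_z^\alpha\,(R+|z|)^{-\beta}.
\]

\begin{proposition}\label{prop:team}
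Under any profile, the goodputs in a cell sum to at most $1/c$. If $\alpha>1$, then $K^{-1}M(R)\le\inf_pZ_R(p)\le KM(R)$ for all $R\ge1$.
\end{proposition}

The next lemma shows that the team loses almost nothing by using profiles of bounded load.

\begin{lemma}\label{lem:tame}
For every profile $p$ and $\eps\in(0,1/2]$, there is a profile $\tilde p$ of load at most $1/(c\eps)$ such that $\tilde p_j\le1-\eps$ and $g_j(\tilde p)\ge(1-\eps)g_j(p)$ for all $j$.
\end{lemma}

\section{RATE CONTROL: THE NON-COOPERATIVE CASE}\label{sec:game}

Now each node chooses its own MAP. If node $i$ were silent, node $j$ would have goodput $g_j/(1-a_{ij}p_i)$. The central agent charges node $i$ the resulting difference in utility,
\begin{equation}\label{eq:charge}
\tau_i(p)=\sum_{j\ne i}\Big[u\Big(\frac{g_j(p)}{1-a_{ij}p_i}\Big)-u(g_j(p))\Big],
\end{equation}
and node $i$ maximizes $u(g_i(p))-\tau_i(p)$. For delay, (\ref{eq:charge}) reads $\tau_i=p_i\sum_ja_{ij}D_j$. Each attempt then costs a shot noise of the delays of the other nodes.

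If node $i$ alone changes the profile from $p$ to $p'$, it gains
\begin{equation}\label{eq:gain}
\sum_{j\in V}\big[u(g_j(p'))-u(g_j(p))\big].
\end{equation}
All terms with $j\neq i$ have the same sign, so (\ref{eq:gain}) is well defined in $[-\infty,\infty]$. We use it as the gain also when the charge is infinite. No profile is therefore excluded in advance.

\begin{defn}
A profile is a \emph{(Nash) equilibrium} if no node can make the gain (\ref{eq:gain}) positive by changing its own MAP.
\end{defn}

We also consider the \emph{fixed-price game}, in which node $i$ maximizes $u(g_i)-\rho_ip_i$ for a given price $\rho_i\ge0$. This is the form of utility used in \cite{HAB}. Unless this game is named, ``equilibrium'' refers to the charge (\ref{eq:charge}).

The marginal charge of node $i$ is
\[
\pi_i(p)=\sum_j\frac{a_{ij}w_j(p)}{1-a_{ij}p_i}.
\]
We write $m_{ij}=a_{ij}p_i/(1-a_{ij}p_i)$, so that $p_i\pi_i=\sum_jm_{ij}w_j$.

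\begin{lemma}\label{lem:foc}
\begin{itemize}
\item[(a)] Every equilibrium $p$ has $Z_1(p)<\infty$ and satisfies, for every $i$,
\begin{equation}\label{eq:foc}
\sum_jm_{ij}w_j\le w_i,\quad\text{with equality if }p_i<1 .
\end{equation}
For $\alpha>1$ these conditions are also sufficient. For $\alpha=0$, an equilibrium has $q_i\le\pi_i$ whenever $p_i<1$.
\item[(b)] Every equilibrium has load at most $1/c$.
\item[(c)] Every equilibrium $p$ is an equilibrium of the fixed-price game with $\rho_i=\pi_i(p)$.
\end{itemize}
\end{lemma}

Part (b) holds however crowded the network is. It takes the place of the Poisson assumption in all our estimates.

\begin{remark}
The marginal charge is a local version of the prices of \cite{HAB}. In their location-blind Poisson model of intensity $\lambda$, a common MAP $p$ gives goodput $g=pe^{-\lambda Cp}$, where $C=\int_{\mathbb R^2}(1+|x|^\beta/(Tr^\beta))^{-1}dx$. The mean-field analogue of $\pi_i$ is $\lambda Cg^{1-\alpha}$. If $\lambda C>1$, the optimum is $g=1/(e\lambda C)$. The price is then $1/e$ for $\alpha=0$ and $e(\lambda C)^2$ for $\alpha=2$. These are the values in Theorems 1 and 2 of \cite{HAB}.
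\end{remark}

\section{GOODPUT BASED UTILITY}\label{sec:good}

Let $V_1\subset V_2\subset\cdots$ be finite sets with union $V$. Let $p^{(n)}$ maximize $\sum_{j\in V_n}u(g_j)$ in the subnetwork $V_n$, and extend it by zero outside $V_n$. We call $(p^{(n)})$ a sequence of \emph{finite optima}. By compactness it has a coordinatewise limit point.

\begin{thm}\label{thm:good}
Let $0\le\alpha<1$. In every network satisfying (\ref{eq:standing}), each limit point $p^*$ of a sequence of finite optima is an equilibrium and is socially optimal. More precisely,
\[
I_R(p^*)\le1+KR^{-\gamma/3}\qquad\text{for all }R\ge R_0 .
\]
\end{thm}

For $\alpha=0$ the comparison extends beyond Aloha. The goodputs of a centralized scheduler that knows the locations, but not the current fading or noise, are averages of the goodputs of profiles in $\{0,1\}^V$. Such a scheduler therefore cannot achieve more than $\sup_{p'}Z_R(p')$.

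\section{DELAY BASED UTILITY}\label{sec:delay}

In this section $\alpha>1$. We first show that there is no bad equilibrium, and then that there is no second one.

\begin{proposition}\label{prop:opt}
Every equilibrium $p$ satisfies $I_R(p)\le1+KR^{-\gamma/3}$ for all $R\ge R_0$.
\end{proposition}

\begin{proposition}\label{prop:unique}
A network has at most one equilibrium.
\end{proposition}

To prove Proposition \ref{prop:unique}, we attach to each node a nonnegative number that measures the disagreement between two equilibria. We show that this number is the net outflow of a flow between the nodes. After weighting by $\eta$ and summing by parts, the flow can account for at most half of the total disagreement, which must therefore vanish.

Propositions \ref{prop:team} and \ref{prop:opt} also bound the finite optima uniformly, and this yields existence.

\begin{thm}\label{thm:main}
Let $\alpha>1$, and consider any network satisfying (\ref{eq:standing}), with the charge (\ref{eq:charge}). The following are equivalent:
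\begin{itemize}
\item[(i)] the game has an equilibrium;
\item[(ii)] some profile $p$ has $Z_1(p)<\infty$;
\item[(iii)] $\sum_zN_z^\alpha(1+|z|)^{-\beta}<\infty$.
\end{itemize}
When they hold, the game has exactly one equilibrium $p^*$. Every sequence of finite optima converges to $p^*$ coordinatewise. Moreover $p^*$ is socially optimal: for every profile $p$ and every $R\ge R_0$,
\begin{equation}\label{eq:main}
Z_R(p^*)\le(1+KR^{-\gamma/3})\,Z_R(p).
\end{equation}
\end{thm}

\noindent\textbf{Stationary Networks:}
Suppose that the nodes form a stationary marked point process of intensity $\lambda\in(0,\infty)$, and that almost surely no transmitter is located at a receiver. A \emph{stationary policy} is a random profile that is jointly stationary with the network. It may depend on all locations and on additional randomness. Its cost is the Palm expectation $\E^0[w_0]$ at the typical node. For $\alpha=2$ this is the mean local delay. Let $N$ be the number of transmitters in $[0,1)^2$.

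\begin{thm}\label{thm:stat}
Let $\alpha>1$, and consider a stationary network as above.
\begin{itemize}
\item[(a)] If $\E[N^\alpha]=\infty$, every stationary policy has infinite cost.
\item[(b)] If $\E[N^\alpha]<\infty$, the game almost surely has exactly one equilibrium $p^*$. It is a translation covariant function of the network and has finite cost. Every stationary policy that is not almost surely equal to $p^*$ has strictly larger cost.
\end{itemize}
\end{thm}

Part (b) covers Poisson, Mat\'ern hard-core, determinantal, Thomas cluster and log-Gaussian Cox processes, for every $\alpha>1$. In the Poisson case the counts $N_z$ are unbounded, so $p^*$ is not constant, by Lemma \ref{lem:foc}(b). It is thus strictly better than every common MAP in the same static network.

\begin{remark}\label{rem:range}
Uniqueness is not a consequence of convexity alone. Take $\alpha=2$, $\nu=1$ and $V=\{1,2,\dots\}$. Replace the interference coefficients by $a_{ij}=1/2$ for $|i-j|=1$ and $a_{ij}=0$ otherwise, which violates the lower bound in (\ref{eq:kernel}). Then for every $d\ge8$ there is an equilibrium with $D_1=d$.
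\end{remark}

\noindent\textbf{Fixed Prices:}
In the fixed-price game, the best response of node $i$ is
\begin{equation}\label{eq:br}
B_i(p)=\min\big\{1,\ \rho_i^{-1/\alpha}q_i(p)^{-(1-1/\alpha)}\big\},
\end{equation}
which is read as $1$ if $\rho_i=0$. We do not claim uniqueness for this game. The next theorem shows how its favorable equilibrium is reached.

\begin{thm}\label{thm:fixed}
Let $\alpha>1$, assume condition (iii) of Theorem \ref{thm:main}, and fix the prices $\rho_i=\pi_i(p^*)$. Then $p^*$ is the coordinatewise smallest equilibrium of the fixed-price game, and no equilibrium of that game gives any node a larger goodput. The iterates $p^0=0$, $p^{t+1}=B(p^t)$ increase to $p^*$, and for every $i$,
\[
\limsup_{t\to\infty}\,(p_i^*-p_i^t)^{1/t}\le1-1/\alpha .
\]
\end{thm}

\section{PRICE OF ANARCHY}\label{sec:poa}

For a network that has an equilibrium, define
\[
\mathrm{PoA}=\sup_{p}\ \limsup_{R\to\infty}I_R(p),
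\]
where $p$ ranges over the equilibria. Unlike the ratio studied in \cite[Sec.~VII]{HAB}, this one does not count the payments as losses.

\begin{thm}\label{thm:poa}
\begin{itemize}
\item[(a)] For $\alpha>1$, the charge (\ref{eq:charge}) gives $\mathrm{PoA}=1$ in every network that has an equilibrium.
\item[(b)] For $\alpha=0$, every equilibrium $p$ under (\ref{eq:charge}) has $I_R(p)\le K$ for all $R\ge1$. Thus $\mathrm{PoA}\le K$ in every network.
\item[(c)] Let $\alpha=2$, let the transmitters form a homogeneous Poisson process, and let the receiver directions be independent and uniform. Almost surely the following holds for every bounded family of prices $(\rho_i)$ and every equilibrium $p$ of the fixed-price game. As $R\to\infty$, the average of $D_j(p)$ over $|X_j|\le R$ tends to infinity, and so does $I_R(p)$.
\end{itemize}
\end{thm}

By part (c), the single price of \cite{HAB} cannot be kept in the delay game once the nodes see the geometry. The constant in (b) cannot be replaced by $1$. Indeed, two nodes with $a_{12}=a_{21}=a>1/2$ have the equilibrium $p_1=p_2=1/(2a)$. Its total goodput is $\nu/(2a)$, whereas the profile $(1,0)$ achieves $\nu$.

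\section{CONCLUSIONS}\label{sec:concl}

Pricing can make selfish Aloha nodes socially optimal without the Poisson assumption and without symmetry. For $\alpha>1$, and in particular for local delay, the externality charge leaves exactly one equilibrium whenever the team problem has finite cost, and that equilibrium is optimal.

The charge requires the central agent to know the coefficients $a_{ij}$ and to observe the MAPs and goodputs. We have not shown how the prices $\pi_i(p^*)$ can be learned by a distributed algorithm in an infinite network. The case of nodes with only partial knowledge of the geometry, and the best constant in Theorem \ref{thm:poa}(b), also remain open.

\section*{APPENDICES}

\subsection*{Proof of Lemma \ref{lem:weights}}

(a) Put $d_i=R+|X_i|$. The bound (\ref{eq:kernel}) is symmetric, so we may assume $d_i\ge d_j$. For a remote pair $(d_i/d_j)^\beta>1+\eps$, and hence
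\[
|X_i-X_j|\ge d_i-d_j\ge\big(1-(1+\eps)^{-1/\beta}\big)d_i\ge\eps d_i/K .
\]
By (\ref{eq:kernel}), $a_{ij}\le K\eps^{-\beta}\eta_i\le K(\eps R)^{-\beta}$. Since $|\eta_i-\eta_j|\le\eta_j$, all three claims follow.

(b) The first two bounds follow by summing cell by cell, because $\beta>2$. For the third, take $\eps=R^{-\gamma}$. The close pairs contribute at most $KL\eps\eta_j$. By (a), the remote pairs contribute at most
\[
K\eps^{-\beta}\eta_j\sum_i\eta_ip_i\le KLR^{\gamma\beta+2-\beta}\eta_j=KLR^{-\gamma}\eta_j.
\]
\hfill$\blacksquare$

\subsection*{Proof of Proposition \ref{prop:team}}

Let $i$ and $j$ range over one cell. Then
\[
c\sum_jg_j\le\sum_jcp_j\prod_{i\ne j}(1-cp_i)\le1,
\]
since the middle sum is the probability that exactly one of a family of independent events occurs. For $\alpha>1$, Jensen's inequality now gives $\sum_jg_j^{1-\alpha}\ge c^{\alpha-1}N_z^\alpha$. On the cell $z$, the weight $\eta_j$ is within a factor $K$ of $(R+|z|)^{-\beta}$. This proves the lower bound.

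For the upper bound, let $p_j=1/(2N_z)$ on the cell $z$. This profile has load at most $1/2$. Since $1-s\ge e^{-2s}$ on $[0,1/2]$, Lemma \ref{lem:weights}(b) gives $q_j\ge1/K$. Hence $w_j\le KN_z^{\alpha-1}$. \hfill$\blacksquare$

\subsection*{Proof of Lemma \ref{lem:tame}}

Let $\Lambda_j$ be the sum of the $p_i$ with $|X_i-X_j|\le2$, including $i=j$. Set
\[
\tilde p_j=\frac{(1-\eps)p_j}{\max(1,c\eps\Lambda_j)} .
\]
For each $j$, $\Lambda_j$ is at least the sum of the $p_i$ in the cell of $j$. Hence $\tilde p$ has load at most $1/(c\eps)$. Moreover,
\[
\frac{q_j(\tilde p)}{q_j(p)}\ge\prod_i\frac{1-(1-\eps)a_{ij}p_i}{1-a_{ij}p_i}
\ge\prod_i(1+\eps a_{ij}p_i)\ge1+c\eps(\Lambda_j-p_j)\ge\max(1,c\eps\Lambda_j).
\]
Multiplying by $\tilde p_jq_j(p)$ gives $g_j(\tilde p)\ge(1-\eps)g_j(p)$. \hfill$\blacksquare$

\subsection*{Proof of Lemma \ref{lem:foc}}

(a) By (\ref{eq:kernel}), for any $i$, the sum $\sum_ja_{ij}w_j$ is finite if and only if $Z_1(p)$ is. For $\alpha<1$ it is always finite, because $w_j\le1$. Suppose that $\alpha>1$ and $Z_1(p)=\infty$. Halving $p_i$ multiplies each $g_j$ with $j\ne i$ by at least $1+a_{ij}p_i/2$. This raises $u(g_j)$ by at least $a_{ij}p_iw_j/K$. The gain is $+\infty$, so $p$ is not an equilibrium.

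Now let $Z_1(p)<\infty$. If node $i$ switches to the MAP $s$, its gain is
\[
u(sq_i)-u(g_i)+\sum_{j\ne i}\Big[u\Big(g_j\frac{1-a_{ij}s}{1-a_{ij}p_i}\Big)-u(g_j)\Big].
\]
This is concave in $s$. The series can be differentiated termwise, since $\sup_ja_{ij}<1$ and $\sum_ja_{ij}w_j<\infty$. Its derivative at $s=p_i$ is $-\pi_i$. So the gain has derivative $w_i/p_i-\pi_i$ at $s=p_i$ when $p_i>0$. For $\alpha=0$ the derivative is $q_i-\pi_i$, also when $p_i=0$. If $p_i=0$, both sides of (\ref{eq:foc}) vanish. All claims in (a) now follow from the first-order conditions for a concave function on an interval.

(b) Let $W$ be the sum of the $w_j$ over a cell. If $W=0$, all MAPs in the cell vanish. Otherwise (\ref{eq:foc}) gives, for $i$ in the cell,
\[
(W-w_i)\frac{cp_i}{1-cp_i}\le w_i,\qquad\text{that is,}\qquad cp_iW\le w_i .
\]
Summing over the cell gives $c\sum_ip_i\le1$.

(c) The concave function $s\mapsto u(sq_i)-\pi_i(p)s$ has the same one-sided derivatives at $p_i$ as the gain. It is therefore maximal at $p_i$. \hfill$\blacksquare$

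\subsection*{Proof of Theorem \ref{thm:good}}

Write $p=p^*$, and pass to a subsequence along which $p^{(n)}\to p$. Each $w_j$ is continuous under coordinatewise convergence, because $\sum_ia_{ij}<\infty$. We shall use that $x^{1-\alpha}\ge x$ on $[0,1]$, and that $\prod(1-s_i)\ge1-\sum s_i$ for $s_i\in[0,1]$.

\emph{Step 1: finite changes do not help.} If two profiles differ only on a finite set $A$, then for $j\notin A$ their values of $w_j$ differ by at most $\sum_{i\in A}a_{ij}$. This bound is summable in $j$. For large $n$ we have $A\subset V_n$, and then changing $p^{(n)}$ on $A$ cannot increase $\sum_jw_j$. By dominated convergence,
\begin{equation}\label{eq:ground}
\sum_j\big[w_j(p')-w_j(p)\big]\le0\quad\text{whenever $p'=p$ outside a finite set.}
\end{equation}
In particular $p$ is an equilibrium, and so it has load at most $1/c$.

\emph{Step 2: comparison with any profile.} Let $p'$ be any profile and let $\eps=R^{-\gamma/3}$. Let $\tilde p$ be the profile that Lemma \ref{lem:tame} associates with $p'$. Write $w_j=w_j(p)$ and $\tilde w_j=w_j(\tilde p)$. For $t>0$ the set $A_t=\{j:\eta_j>t\}$ is finite. Let $p^{[t]}$ equal $\tilde p$ on $A_t$ and $p$ elsewhere. Then
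\begin{align*}
w_j(p^{[t]})&\ge\tilde w_j\Big(1-\sum_{i\notin A_t}a_{ij}p_i\Big)&&(j\in A_t),\\
w_j(p^{[t]})&\ge w_j\Big(1-\sum_{i\in A_t}a_{ij}\tilde p_i\Big)&&(j\notin A_t).
\end{align*}
Inserting these bounds in (\ref{eq:ground}) gives
\[
\sum_{j\in A_t}\tilde w_j\le\sum_{j\in A_t}w_j+\sum_{j\in A_t,\,i\notin A_t}\tilde w_ja_{ij}p_i+\sum_{j\notin A_t,\,i\in A_t}w_ja_{ij}\tilde p_i .
\]
Integrate over $t>0$. The set of $t$ for which $A_t$ separates $i$ from $j$ has length $|\eta_i-\eta_j|$. Lemma \ref{lem:weights}(b) therefore yields
\[
Z_R(\tilde p)\le Z_R(p)+KR^{-\gamma}Z_R(\tilde p)+K\eps^{-1}R^{-\gamma}Z_R(p).
\]
All these terms are finite, and $Z_R(\tilde p)\ge(1-\eps)Z_R(p')$. For $R\ge R_0$ we obtain $Z_R(p')\le(1+K\eps)Z_R(p)$. \hfill$\blacksquare$

\subsection*{Proof of Proposition \ref{prop:opt}}

We first set up an identity that is also used in the next proof. Put $\theta=\alpha-1>0$ and
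\[
\phi_{ij}(s)=-\log(1-a_{ij}s),\qquad h_j(p)=\log D_j(p)=-\log\nu-\log p_j+\sum_i\phi_{ij}(p_i).
\]
Then $w_j=e^{\theta h_j}$ and $\phi_{ij}(s)\le a_{ij}s/(1-a_{ij}s)$. For real numbers $v_j$ with $\sum_j\eta_j|v_j|<\infty$, let
\[
f_i^v(s)=-v_i\log s+\sum_jv_j\phi_{ij}(s),\qquad s\in(0,1].
\]
For any two profiles $p$ and $p'$, the definitions give
\begin{equation}\label{eq:balance}
v_i\big(h_i(p')-h_i(p)\big)=f_i^v(p_i')-f_i^v(p_i)+\sum_kJ_{ki}-\sum_jJ_{ij},
\end{equation}
where
\[
J_{ij}=v_j\big(\phi_{ij}(p_i')-\phi_{ij}(p_i)\big).
\]
Each row and each column of $J$ is absolutely summable. If $p$ is an equilibrium and $w=w(p)$, then $f_i^w$ is convex, with derivative $\pi_i-w_i/p_i$ at $p_i$. So by (\ref{eq:foc}),
\begin{equation}\label{eq:min}
p_i\ \text{ minimizes } f_i^w \text{ on }(0,1].
\end{equation}

Now let $p$ be an equilibrium and $Z=Z_R(p)<\infty$. Let $p'$ be any profile, let $\eps=R^{-\gamma/3}$, and let $\tilde p$ be the profile that Lemma \ref{lem:tame} associates with $p'$. Apply (\ref{eq:balance}) to $p$ and $\tilde p$ with $v=w$. Then $J=J^+-J^-$, where $J^+_{ij}=w_j\phi_{ij}(\tilde p_i)$ and $J^-_{ij}=w_j\phi_{ij}(p_i)$.

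Since $J^+_{ij}\le\eps^{-1}w_ja_{ij}\tilde p_i$, Lemma \ref{lem:weights}(b) gives
\[
\sum_{i,j}\eta_jJ^+_{ij}\le K\eps^{-2}Z,\qquad
\sum_{i,j}|\eta_i-\eta_j|J^+_{ij}\le K\eps^{-2}R^{-\gamma}Z=K\eps Z .
\]
Since $J^-_{ij}\le m_{ij}w_j$, condition (\ref{eq:foc}) gives $\sum_{i,j}\eta_iJ^-_{ij}\le Z$. So the $R^{-\gamma}$-close pairs contribute at most $R^{-\gamma}Z$ to $\sum_{i,j}|\eta_i-\eta_j|J^-_{ij}$. For $R\ge R_0$ the remote pairs have $a_{ij}\le1/2$, and hence $J^-_{ij}\le2w_ja_{ij}p_i$. They contribute at most $KR^{-\gamma}Z$, by Lemmas \ref{lem:weights}(b) and \ref{lem:foc}(b).

These bounds show that $\sum_{i,j}(\eta_i+\eta_j)|J_{ij}|<\infty$, and that for some $\kappa\le K\eps$,
\[
\sum_i\eta_i\Big(\sum_kJ_{ki}-\sum_jJ_{ij}\Big)=\sum_{i,j}(\eta_j-\eta_i)J_{ij}\ge-\kappa Z .
\]
From $e^x\ge1+x$, (\ref{eq:balance}) and (\ref{eq:min}),
\[
e^{\theta\kappa}w_i(\tilde p)=w_ie^{\theta(\kappa+h_i(\tilde p)-h_i(p))}\ge w_i+\theta\kappa w_i+\theta\Big(\sum_kJ_{ki}-\sum_jJ_{ij}\Big).
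\]
Multiplying by $\eta_i$ and summing gives
\[
Z\le e^{\theta\kappa}Z_R(\tilde p)\le e^{\theta\kappa}(1-\eps)^{-\theta}Z_R(p')\le(1+K\eps)Z_R(p').
\]
\hfill$\blacksquare$

\subsection*{Proof of Proposition \ref{prop:unique}}

Let $p$ and $p'$ be equilibria. Write $w,h$ for the quantities of $p$ and $w',h'$ for those of $p'$. Put $v=w-w'$ and $W=w+w'$. By Lemma \ref{lem:foc}, $\sum_j\eta_jW_j<\infty$ and both profiles have load at most $1/c$. Define
\[
S_i=\big[f_i^w(p_i')-f_i^w(p_i)\big]+\big[f_i^{w'}(p_i)-f_i^{w'}(p_i')\big],\qquad
Q_i=\frac{v_i}\theta\log\frac{w_i}{w_i'} .
\]
Both brackets are nonnegative by (\ref{eq:min}), and
\begin{equation}\label{eq:Q}
Q_i\ge v_i^2/(\theta W_i).
\end{equation}
For this choice of $v$, the identity (\ref{eq:balance}) becomes
\begin{equation}\label{eq:flow}
S_i+Q_i=\sum_jJ_{ij}-\sum_kJ_{ki}.
\end{equation}

\emph{Step 1: two lower bounds on $S_i$.} Let $\bar p_i=\sqrt{p_ip_i'}$ and
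\[
H_{ij}=\phi_{ij}(p_i)+\phi_{ij}(p_i')-2\phi_{ij}(\bar p_i).
\]
With $s=a_{ij}p_i$ and $s'=a_{ij}p_i'$, a direct computation gives
\begin{equation}\label{eq:H}
e^{H_{ij}}-1=\frac{(\sqrt s-\sqrt{s'})^2}{(1-s)(1-s')},
\end{equation}
so $H_{ij}\ge0$. Since $f_i^w(p_i)\le f_i^w(\bar p_i)$,
\[
f_i^w(p_i')-f_i^w(p_i)\ge f_i^w(p_i')+f_i^w(p_i)-2f_i^w(\bar p_i)=\sum_jw_jH_{ij}.
\]
Adding the same bound for $w'$ gives
\begin{equation}\label{eq:S1}
S_i\ge\sum_jW_jH_{ij}.
\end{equation}

Next suppose that $p_i<p_i'$. Then $p_i<1$, so $\pi_i(p)=w_i/p_i$. By convexity of the $\phi_{ij}$, the derivative of $f_i^w$ at any $x\ge p_i$ is at least $w_i(1/p_i-1/x)$. Put $\ell=\log(p_i'/p_i)>0$. Integrating from $p_i$ to $p_i'$ and using $w_i\ge1$, we get
\[
S_i\ge w_i(e^\ell-1-\ell)\ge\ell^2/2.
\]
Also $p_i'-p_i\le p_i'\ell$. The case $p_i>p_i'$ is symmetric, so in all cases
\begin{equation}\label{eq:S2}
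(p_i-p_i')^2\le2(p_i+p_i')S_i .
\end{equation}

\emph{Step 2: two upper bounds on the flow.} Fix $i,j$, and let $s,s'$ be as above. Put $\mu=(s+s')/2$, $H=H_{ij}$ and $\Delta=|\phi_{ij}(p_i')-\phi_{ij}(p_i)|$. By (\ref{eq:H}),
\[
4\sinh^2\frac\Delta2=\frac{(s-s')^2}{(1-s)(1-s')}=(\sqrt s+\sqrt{s'})^2(e^H-1)\le4\mu He^H .
\]
For $x,y\ge0$ we have $\sinh(x+y)\ge e^y\sinh x\ge xe^y$. Taking $x=\sqrt{\mu H}$ and $y=H/2$ shows that $\Delta\le2\sqrt{\mu H}+H$. Therefore
\[
|J_{ij}|=|v_j|\Delta\le\mu v_j^2/W_j+2W_jH,
\]
and by (\ref{eq:Q}),
\begin{equation}\label{eq:J1}
|J_{ij}|\le\theta a_{ij}(p_i+p_i')Q_j+2W_jH_{ij}.
\end{equation}
The mean value theorem gives a second bound:
\begin{equation}\label{eq:J2}
|J_{ij}|\le2a_{ij}|v_j|\,|p_i-p_i'|\qquad\text{if }a_{ij}\le1/2 .
\end{equation}

\emph{Step 3: summation by parts.} We claim that $\sum_{i,j}|\eta_i-\eta_j||J_{ij}|<\infty$. For the pairs with $a_{ij}\le1/2$, this follows from (\ref{eq:J2}) and Lemma \ref{lem:weights}(b). If $a_{ij}>1/2$, then $|X_i-X_j|\le K$, and so $|\eta_i-\eta_j|\le K\eta_j/(1+|X_j|)$. Moreover $\sum_i|J_{ij}|\le W_j(h_j+h_j')$. These pairs thus contribute at most
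\[
K\sum_j\eta_jW_j\frac{h_j+h_j'}{1+|X_j|}.
\]
Since $\eta_jW_j$ is bounded in $j$, we have $h_j+h_j'=O(\log(2+|X_j|))$. The last sum is therefore finite, which proves the claim.

For $t>0$ the weights $\eta_i^t=\max(\eta_i-t,0)$ have finite support. By (\ref{eq:flow}),
\[
\sum_i\eta_i^t(S_i+Q_i)=\sum_{i,j}(\eta_i^t-\eta_j^t)J_{ij}.
\]
We have $|\eta_i^t-\eta_j^t|\le|\eta_i-\eta_j|$. Let $t\downarrow0$, using monotone convergence on the left and dominated convergence on the right. For every $R\ge1$ this gives
\begin{equation}\label{eq:energy}
\mathcal E:=\sum_i\eta_i(S_i+Q_i)=\sum_{i,j}(\eta_i-\eta_j)J_{ij}<\infty .
\end{equation}

\emph{Step 4: $\mathcal E=0$ for large $R$.} Let $\eps\in(0,1]$. By (\ref{eq:J1}), Lemma \ref{lem:weights}(b) and (\ref{eq:S1}), the contribution of the $\eps$-close pairs to (\ref{eq:energy}) is at most
\[
\eps\theta\sum_j\eta_jQ_j\sum_ia_{ij}(p_i+p_i')+2\eps\sum_i\eta_i\sum_jW_jH_{ij}\le K\eps\,\mathcal E .
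\]
Fix $\eps$, independently of $R$, so that this is at most $\mathcal E/4$.

For large $R$ the $\eps$-remote pairs have $a_{ij}\le1/2$. By (\ref{eq:J2}) and Lemma \ref{lem:weights}(a), they contribute at most
\[
K\eps^{-\beta}\Big(\sum_j\eta_j|v_j|\Big)\Big(\sum_i\eta_i|p_i-p_i'|\Big).
\]
The Cauchy--Schwarz inequality, with (\ref{eq:Q}), (\ref{eq:S2}) and Lemma \ref{lem:weights}(b), gives
\[
\Big(\sum_j\eta_j|v_j|\Big)^2\le\theta\,\mathcal E\sum_j\eta_jW_j,\qquad
\Big(\sum_i\eta_i|p_i-p_i'|\Big)^2\le2\mathcal E\sum_i\eta_i(p_i+p_i')\le KR^{2-\beta}\mathcal E .
\]
So the remote pairs contribute at most
\[
K\eps^{-\beta}R^{1-\beta/2}\big(Z_1(p)+Z_1(p')\big)^{1/2}\,\mathcal E .
\]
Since $\beta>2$, this is at most $\mathcal E/4$ for large $R$. Then $\mathcal E\le\mathcal E/2$, and so $\mathcal E=0$. Every $S_i$ vanishes, and (\ref{eq:S2}) gives $p=p'$. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{thm:main}}

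Lemma \ref{lem:foc}(a) shows that (i) implies (ii), and Proposition \ref{prop:team} shows that (ii) implies (iii). Assume (iii). Then $M(R)\to0$ as $R\to\infty$.

Finite optima $p^{(n)}$ exist, because the cost of a finite network is continuous and tends to infinity when any MAP tends to zero. Each $p^{(n)}$ is an equilibrium of its subnetwork. Let $w_j^{(n)}$ be its costs, with $w_j^{(n)}=0$ outside $V_n$. Propositions \ref{prop:opt} and \ref{prop:team}, applied to $V_n$, give
\begin{equation}\label{eq:apriori}
\sum_j(R+|X_j|)^{-\beta}w_j^{(n)}\le KM(R)\qquad\text{for all $n$ and all }R\ge R_0 .
\end{equation}
For fixed $j$, the cost $w_j^{(n)}$ is thus bounded in $n$. Hence $p_j^{(n)}$ is bounded away from zero once $j\in V_n$.

Let $p$ be the coordinatewise limit of a subsequence. Then $p\in(0,1]^V$. Along the subsequence $w_j^{(n)}\to w_j(p)$, because $\sum_ia_{ij}<\infty$. By Fatou's lemma, $Z_1(p)<\infty$. The bound (\ref{eq:apriori}) also gives
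\[
\sup_n\sum_{|X_j|\ge R}|X_j|^{-\beta}w_j^{(n)}\le2^\beta KM(R)\longrightarrow0\qquad(R\to\infty).
\]
By (\ref{eq:kernel}) and $\sup_ja_{ij}<1$, the tails of the series defining $\pi_i$ are therefore small uniformly in $n$. So the marginal charges converge to $\pi_i(p)$, and the inequality in (\ref{eq:foc}) passes to the limit. If $p_i<1$, then $p_i^{(n)}<1$ eventually, so the equality passes to the limit as well. By Lemma \ref{lem:foc}(a), $p$ is an equilibrium. This proves (i).

By Proposition \ref{prop:unique} the equilibrium is unique. All limit points of $(p^{(n)})$ therefore coincide, and the sequence converges. Finally, (\ref{eq:main}) is Proposition \ref{prop:opt}. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{thm:stat}}

For a stationary policy $p$, Campbell's formula \cite{DVJ} gives
\begin{equation}\label{eq:campbell}
\E Z_R(p)=\lambda\,\E^0[w_0(p)]\int_{\mathbb R^2}(R+|x|)^{-\beta}dx .
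\end{equation}
Also $\E M(R)=\E[N^\alpha]\sum_z(R+|z|)^{-\beta}$. Part (a) now follows from Proposition \ref{prop:team}.

If $\E[N^\alpha]<\infty$, then $M(1)<\infty$ almost surely, and Theorem \ref{thm:main} applies. The finite optimum for the nodes in a given disc is the unique minimizer of a continuous function, so it is a measurable function of the network. Hence so is the limit $p^*$. The game does not refer to the origin, so uniqueness makes $p^*$ translation covariant. By (\ref{eq:main}) and Proposition \ref{prop:team}, $Z_{R_0}(p^*)\le KM(R_0)$. So $p^*$ has finite cost. For any stationary policy $p$, take expectations in (\ref{eq:main}), use (\ref{eq:campbell}), and let $R\to\infty$. This gives $\E^0[w_0(p^*)]\le\E^0[w_0(p)]$.

Suppose that equality holds. The policy $\bar p_i=\sqrt{p_ip_i^*}$ is stationary. Let $H_{ij}\ge0$ be as in (\ref{eq:H}), for the profiles $p$ and $p^*$. Then
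\[
w_j(\bar p)=\sqrt{w_j(p)w_j(p^*)}\,\exp\Big(-\frac\theta2\sum_iH_{ij}\Big)\le\frac{w_j(p)+w_j(p^*)}2 .
\]
The policy $\bar p$ cannot cost less than $p^*$, so equality holds almost surely at the typical node. This forces $w_0(p)=w_0(p^*)$ and $H_{i0}=0$ for all $i$. The second condition gives $p_i=p_i^*$ for all $i\ne0$, and the first then gives $p_0=p_0^*$. Hence $p=p^*$ almost surely. \hfill$\blacksquare$

\subsection*{Proof of Remark \ref{rem:range}}

In this example all charges are finite, and (\ref{eq:foc}) characterizes the equilibria. With the convention that an absent node has delay $0$, it reads
\[
(D_{i-1}+D_{i+1})\frac{p_i}{2-p_i}\le D_i,\quad\text{with equality if }p_i<1.
\]
Keep only the first $n\ge2$ nodes and minimize $D_1+\dots+D_n+bp_n$, where $b\ge0$. This function is strictly convex and coercive in the variables $\log p_i\le0$. Its minimizer is therefore unique and continuous in $b$. The minimizer satisfies the inequality above for all $i\le n$, and the full condition for $i<n$. In particular $D_{i+1}\le2D_i/p_i\le2D_i^2$.

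For $b=0$ the full condition holds at every node. A node of largest delay then has $p_i\ge1/2$ and $q_i\ge1/4$, so $D_1\le8$. As $b\to\infty$ we have $p_n\to0$. Hence $D_n\to\infty$, and so $D_1\to\infty$. Thus some $b$ gives $D_1=d$.

With this choice, each $D_i$ is bounded uniformly in $n$, so each $p_i$ is bounded away from zero. Any coordinatewise limit point as $n\to\infty$ is an equilibrium with $D_1=d$. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{thm:fixed}}

The map $B$ is nondecreasing, and $B(p^*)=p^*$ by Lemma \ref{lem:foc}(c). So the iterates increase and stay below every fixed point of $B$, including $p^*$.

Put $e_i^t=1-p_i^t/p_i^*\in[0,1]$ and $\sigma=1-1/\alpha$, and evaluate $w_j$ and $m_{ij}$ at $p^*$. By (\ref{eq:br}) and the convexity of $\phi_{ij}$,
\[
e_j^{t+1}\le\log\frac{p_j^*}{p_j^{t+1}}\le\sigma\sum_i\big(\phi_{ij}(p_i^*)-\phi_{ij}(p_i^t)\big)\le\sigma\sum_im_{ij}e_i^t .
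\]
Fix $\eps\in(0,1]$ and take $R$ large. For $\eps$-remote pairs, Lemma \ref{lem:weights}(a) gives $m_{ij}\le K\eps^{-\beta}\eta_i$. For $\eps$-close pairs we use $\eta_j\le(1+\eps)\eta_i$ and (\ref{eq:foc}). For every $i$ we obtain
\[
\sum_j\eta_jw_jm_{ij}\le(1+\eps)\eta_iw_i+K\eps^{-\beta}\eta_iZ_R(p^*)\le(1+2\eps)\eta_iw_i .
\]
The last step holds for large $R$, because $w_i\ge1$ and $Z_R(p^*)\to0$. By induction,
\[
\sum_i\eta_iw_ie_i^t\le\big((1+2\eps)\sigma\big)^tZ_R(p^*).
\]
Since $\eps$ is arbitrary, this proves convergence at the stated rate.

Every equilibrium $p$ of the fixed-price game is a fixed point of $B$. It therefore satisfies $p\ge\lim_tp^t=p^*$, and so $q_i(p)\le q_i(p^*)$. By (\ref{eq:br}), the goodput of node $i$ at a fixed point is $\min\{q_i,(q_i/\rho_i)^{1/\alpha}\}$, which increases with $q_i$. Hence $g_i(p)\le g_i(p^*)$. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{thm:poa}}

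Part (a) follows from Proposition \ref{prop:opt}.

(b) Let $p$ be an equilibrium for $\alpha=0$. We first show that
\begin{equation}\label{eq:local}
G_k:=g_k+\sum_ja_{kj}g_j\ge1/K\qquad\text{for every node }k.
\end{equation}
Call $l$ a \emph{strong interferer} of $k$ if $a_{lk}p_l>1/2$. In that case $p_l>1/2$, and $a_{kl}\ge1/K$ by (\ref{eq:kernel}). By Lemmas \ref{lem:foc}(b) and \ref{lem:weights}(b), $\sum_la_{lk}p_l\le K$. So $k$ has at most $K$ strong interferers, and all other nodes together reduce $q_k$ by at most a factor $K$.

Suppose that $p_k>1/2$, and let $l$ be a strong interferer of $k$. Condition (\ref{eq:foc}) at $k$ gives $g_k\ge a_{kl}p_kg_l\ge g_l/K$. At $l$ it gives $g_l\ge m_{lk}g_k$. Since $g_k>0$, it follows that $m_{lk}\le K$. Hence $1-a_{lk}p_l=1/(1+m_{lk})\ge1/K$. Multiplying over the strong interferers shows that $q_k\ge1/K$, and so $g_k\ge1/K$.

Now suppose that $p_k\le1/2$. If $k$ has a strong interferer $l$, the previous case applies to $l$, and $G_k\ge a_{kl}g_l\ge1/K$. If it has none, then $1/K\le q_k\le\pi_k\le2G_k$ by Lemma \ref{lem:foc}(a). This proves (\ref{eq:local}).

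Let $A$ contain one node from each nonempty cell. For any profile $p'$, Proposition \ref{prop:team} and (\ref{eq:local}) give
\[
Z_R(p')\le K\sum_{k\in A}\eta_k\le K\sum_{k\in A}\eta_kG_k\le K\sum_jg_j(p)\Big(\eta_j+\sum_{k\in A}\eta_ka_{kj}\Big)\le KZ_R(p).
\]
The last step uses $\eta_k\le\eta_j+|\eta_k-\eta_j|$ and Lemma \ref{lem:weights}(b) for the indicator of $A$, which has load at most $1$.

(c) It suffices to treat the prices bounded by a fixed integer $\rho\ge1$. By (\ref{eq:br}), every equilibrium has
\[
p_i=\min\{1,(\rho_iq_i)^{-1/2}\}\ge\rho^{-1/2}.
\]
Choose $n$ with $(1-c\rho^{-1/2})^n\le1/\rho$. Call a node \emph{crowded} if at least $n$ other transmitters lie within distance $2$ of its transmitter. A crowded node has $q_i\le1/\rho$, and hence $p_i=1$. Therefore, at every equilibrium,
\[
D_j\ge\xi_j:=\sup\big\{Tr^\beta|X_i-y_j|^{-\beta}:\ i\ne j,\ i\text{ crowded}\big\},
\]
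with $\sup\emptyset=0$. The marks $\xi_j$ are translation covariant and depend only on the network and on $\rho$.

Under the Palm distribution, the transmitters other than the typical one form a Poisson process of intensity $\lambda$. With positive probability, at least $n$ of them lie in the annulus $1/2<|x-y_0|\le1$. On this event every transmitter in the disc $|x-y_0|\le1/2$ is crowded. Independently of this event, for $s\le1/2$, one of the other transmitters lies within distance $s$ of $y_0$ with probability $1-e^{-\lambda\pi s^2}$. So for large $t$ the Palm probability of $\xi_0\ge t$ is at least a positive constant times $t^{-2/\beta}$. Since $\beta>2$, we get $\E^0[\xi_0]=\infty$.

For each integer $k$, the ergodic theorem \cite{DVJ} shows that the average of $\min(\xi_j,k)$ over $|X_j|\le R$ converges almost surely to $\E^0[\min(\xi_0,k)]$. Letting $k\to\infty$ proves the first claim. It also shows that
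\[
R^{\beta-2}Z_R(p)\ge2^{-\beta}R^{-2}\sum_{|X_j|\le R}\xi_j\longrightarrow\infty.
\]
By the strong law of large numbers, $\sum_{|z|\le t}N_z^2=O(t^2)$ almost surely, and hence $M(R)=O(R^{2-\beta})$. Proposition \ref{prop:team} now gives $I_R(p)\to\infty$. \hfill$\blacksquare$

\end{document}
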